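# The Limits of Near-Submodularity in Cost-Penalized Active Feature Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

The EIG-Cost policy for active feature acquisition repeatedly buys the feature that maximizes expected information gain minus $\lambda$ times cost. Bingham (2026) gives it a Lagrangian certificate and, for equal costs, guarantees in terms of the submodularity ratio $\gamma$. We determine how far such guarantees can be extended.

Our central result concerns $d$ individually affordable features with unequal costs, whose gains depend only on which features were acquired. At $\gamma=1$, the policy with its best multiplier and the tightest certificate are both within a factor $3$ of the hard-budget optimum. For every fixed $\gamma<1$, neither is within any constant factor. Each has worst-case factor
$$\Theta\!\left(\frac{e^{w}}{1+w}\right),\qquad w=\sqrt{2\ln(1/\gamma)\ln d}.$$
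The lower bounds persist for binary labels, and for certificates that assign arbitrary prices to the features.

We also find the exact worst-case penalized greedy gap for every $\gamma$ and every cost spread, which answers a question of Bingham. Finally, when features are sold in equal-cost panels of size $s$, the best ratio achievable with subexponentially many information evaluations is $1-e^{-\gamma/s}$ for every $\gamma<1$, although $1-1/e$ is achievable at $\gamma=1$.

**Keywords:** active feature acquisition, expected information gain, Lagrangian relaxation, submodularity ratio, knapsack constraint, lower bounds

## 1 Introduction

A diagnostic work-up often mixes many cheap tests with a few expensive ones. An expensive test may become informative only after the cheap results are in, and by then the money for it may be gone.

Active feature acquisition (AFA) formalizes such decisions. Bingham (2026) studies the EIG-Cost policy, which ranks features by
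$$\mathrm{EIG}(j\mid x_S)-\lambda c_j .$$
That paper bounds the policy's distance from the hard-budget optimum by a budget-slack term plus a penalized greedy gap $\Delta_\lambda$. For equal costs it gives $\Delta_\lambda\le e^{-\gamma}I(Y;X_{[d]})$ and a non-adaptive approximation ratio of $1-e^{-\gamma}$. For unequal costs it claims no ratio and leaves the bound on $\Delta_\lambda$ open.

Unequal costs lose only a constant factor when information is submodular, that is, when $\gamma=1$. One might expect the same when $\gamma=0.99$. We show that this fails, and we determine by how much.

**Contributions.**

1. **Matching bounds for the policy and its certificate** (Theorem 7, the central result). For fixed $\gamma<1$, both can be off by a factor of order $e^w/(1+w)$, and by no more. For $\gamma\ge1/2$, a constant factor therefore survives exactly when $1-\gamma=O(1/\log d)$. The proof rests on a sharp inequality for how much one feature can add to a set (Lemmas 5 and 6).
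2. **The exact penalized gap** (Theorem 12). We compute the worst case of $\Delta_\lambda/I(Y;X_{[d]})$ as a function of $\gamma$ and the cost spread $\kappa$. It equals $e^{-\gamma}$ at $\kappa=1$ and tends to $1$ as $\kappa\to\infty$.
3. **A barrier for all algorithms when features come in panels** (Theorem 14). With two features per panel, the optimal ratio tends to $1-e^{-1/2}\approx0.39$ as $\gamma\uparrow1$. At $\gamma=1$, greedy attains $1-1/e\approx0.63$.

**Scope of the guarantees.** Our examples are finite joint distributions, and the lower bounds apply to the adaptive policy. The matching upper bounds concern instances whose gains depend only on the acquired set. They also apply to non-adaptive selection under any distribution.

**Paper organization.** Section 2 discusses earlier work. Sections 3 and 4 define the problem and the policy. Section 5 gives the results, and Sections 6 and 7 discuss them. Appendix A proves Theorems 12 and 14.

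## 2 Related Work

**Weak submodularity.** Das and Kempe (2011) introduced the submodularity ratio. They proved that $k$ greedy steps attain a fraction $1-e^{-\gamma}$ of the best value of a $k$-set. Harshaw et al. (2019) showed that polynomially many value queries cannot do better. Their lower bound corresponds to $s=1$ in Theorem 14, whose proof uses the hidden-set method of Nemhauser and Wolsey (1978).

Bogunovic et al. (2018) treat a subadditivity ratio as a separate parameter. Lemmas 5 and 6 determine how much subadditivity between a set and a single element follows from $\gamma$ alone.

The nearest precedent for a size-dependent greedy ratio concerns matroid constraints. Ward and Feldman (2026) and Zhang et al. (2026) analyze standard greedy there, and the latter give matching bounds in terms of $\gamma$ and the rank. Our constraint is a single budget, and our lower bound also applies to its Lagrangian relaxation.

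**Budgeted submodular maximization.** For submodular functions, the better of density greedy and the best singleton is a constant-factor approximation (Wolsey, 1982). Baliga et al. (2026) identify the ratio of this Greedy+Singleton algorithm as approximately $0.42944$. Theorem 7 shows that it has no constant ratio for any $\gamma<1$.

Our factor $3$ at $\gamma=1$ comes from the standard density-threshold argument (see Huang et al., 2017). Proposition 11 borrows from Avdiukhin et al. (2019) the idea of reserving room for the costliest optimal item.

**Gain minus cost.** Harshaw et al. (2019) already observe that greedy on gain minus cost can fail. They, Nikolakaki et al. (2020) and Zhu et al. (2024) design other algorithms for that objective. Theorem 12 adds the exact worst case of the unmodified rule.

**Prescribing information.** Lemma 4 is a known consequence of secret sharing (Ito et al., 1987; Farràs et al., 2014). We include a proof because we need its conclusion for every observed outcome.

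## 3 Problem Formulation

**Definition 1 (Instance).** An instance consists of a label $Y$, features $X_1,\dots,X_d$, a budget $B$, and costs $0<c_j\le B$. Its *cost spread* is $\kappa=\max_jc_j/\min_jc_j$. We write
$$f(A)=I(Y;X_A),\qquad f(R\mid A)=f(A\cup R)-f(A),\qquad c(A)=\sum_{j\in A}c_j .$$
Information is measured in nats, and $A+j$ means $A\cup\{j\}$.

**Definition 2 (Weak submodularity).** Let $\gamma\in(0,1]$. A monotone set function $f$ with $f(\emptyset)=0$ is *$\gamma$-weakly submodular* if
$$\sum_{j\in R}f(j\mid A)\ \ge\ \gamma\, f(R\mid A)\qquad\text{for all disjoint }A,R. \tag{1}$$
The case $\gamma=1$ is submodularity.

A policy $\pi$ acquires features adaptively. Its value $V(\pi)$ is the mutual information between $Y$ and its transcript, and $C(\pi)$ is its expected cost. Let $V_B^{\rm hard}$ be the best value when the cost is always at most $B$. Let $V_B^{\rm exp}$ be the best value of a randomized policy with $C(\pi)\le B$. Put $L(\lambda)=\sup_\pi[V(\pi)-\lambda C(\pi)]$.

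**Definition 3 (Outcome independence).** Write $\mathrm{EIG}(j\mid x_S)=I(Y;X_j\mid X_S=x_S)$. An instance is *outcome-independent* if $\mathrm{EIG}(j\mid x_S)=f(j\mid S)$ for every $j$ and every possible observation $x_S$. A *$\gamma$-instance* is an outcome-independent instance whose function $f$ is $\gamma$-weakly submodular.

Nondegenerate jointly Gaussian models are outcome-independent. On any outcome-independent instance, the chain rule gives $V(\pi)=\mathbb E f(S_T)$, where $S_T$ is the final acquired set. Hence
$$V_B^{\rm hard}=\max_{c(A)\le B}f(A),\qquad L(\lambda)=\max_A[f(A)-\lambda c(A)].$$
Linear programming duality then gives $V_B^{\rm exp}=\min_{\lambda\ge0}[L(\lambda)+\lambda B]$.

## 4 The EIG-Cost Algorithm

The policy $\pi^\lambda$ considers the unacquired features that fit in the remaining budget. It buys one with the largest score $\mathrm{EIG}(j\mid x_S)-\lambda c_j$, and it stops when none has a positive score. Ties are broken in any fixed order. We allow $\lambda$ to be tuned with full knowledge of the instance, and write
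$$V_B^{\rm tuned}=\max_{\lambda\ge0}V(\pi^\lambda).$$

The penalized greedy gap is $\Delta_\lambda=L(\lambda)-V(\pi^\lambda)+\lambda C(\pi^\lambda)$. Bingham's certificate is
$$V_B^{\rm hard}\ \le\ V(\pi^\lambda)+\lambda\bigl(B-C(\pi^\lambda)\bigr)+\Delta_\lambda\ =\ L(\lambda)+\lambda B .$$
Its best value is $V_B^{\rm exp}$, and $V_B^{\rm tuned}\le V_B^{\rm hard}\le V_B^{\rm exp}$.

One could try to tighten the certificate by giving each feature its own price. On an outcome-independent instance, every $p\in\mathbb R^d$ yields
$$V_B^{\rm hard}\ \le\ U(p):=\max_A[f(A)-p(A)]+\max_{c(A)\le B}p(A),$$
and $U(\lambda c)\le L(\lambda)+\lambda B$.

We also consider *Greedy+Singleton*. It repeatedly buys an affordable feature of largest density $f(j\mid S)/c_j$. It returns the better of the resulting set and the best single feature.

## 5 Theoretical Analysis

We first reduce the construction of distributions to the construction of set functions. We then determine how large $f(S+o)$ can be when $f(S)$ and $f(o)$ are both small. This gives the central theorem. The last two subsections treat the penalized gap and panels.

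Throughout, for real $N\ge1$,
$$\varepsilon=\ln(1/\gamma),\qquad w(N)=\sqrt{2\varepsilon\ln N},\qquad G_\gamma(N)=\frac{e^{w(N)}}{1+w(N)} .$$
The function $G_\gamma$ is nondecreasing and at least $1$.

### 5.1 From Set Functions to Distributions

**Lemma 4 (Realization).** Every monotone $f$ with $f(\emptyset)=0$ equals $A\mapsto I(Y;X_A)$ for some finite, outcome-independent distribution.

*Proof.* Let $0=v_0<v_1<\dots<v_r$ be the values of $f$. Take independent variables $W_1,\dots,W_r$ in a finite abelian group with $H(W_l)=v_l-v_{l-1}$, and set $Y=(W_1,\dots,W_r)$.

For each $l$ and each set $T$ with $f(T)\ge v_l$, use fresh randomness to choose $|T|$ group elements uniformly subject to having sum $W_l$. Give one summand to each $j\in T$. Let $X_j$ list the summands given to $j$.

If $f(A)\ge v_l$, then $X_A$ determines $W_l$. Otherwise, by monotonicity, $A$ misses a summand in every splitting of $W_l$. The summands of $W_l$ that it holds are then uniform and independent of $Y$ and of the other levels. Thus $H(Y\mid X_A=x_A)=v_r-f(A)$ for every possible $x_A$, which proves both claims. ∎

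### 5.2 How Much One Feature Can Add

Submodularity gives $f(S+o)\le f(S)+f(o)$. The next two lemmas give the sharp replacement for $\gamma<1$.

**Lemma 5 (Upper bound).** Let $f$ be $\gamma$-weakly submodular, $|S|\le N$ and $o\notin S$. Then
$$f(S+o)\ \le\ 35\,\gamma^{-4}\,G_\gamma(N)\,\max\{f(S),f(o)\}.$$

*Proof.* The case $\gamma=1$ is subadditivity, so assume $\varepsilon>0$. If the maximum is zero, then (1) gives $f(S+o)=0$. Otherwise scale the maximum to $1$.

*Step 1: a one-dimensional inequality.* Order $S$ uniformly at random. Let $S_i$ be its first $i$ elements, with $S_i=S$ for $i\ge|S|$. Put $a_i=\mathbb Ef(S_i)$ and $b_i=\mathbb Ef(S_i+o)$.

For $i\le i'$, apply (1) with $A=S_i$ and $R=(S_{i'}\setminus S_i)+o$. The element in any position after $i$ has expected gain $a_{i+1}-a_i$ over $S_i$. Hence
$$\gamma(b_{i'}-a_i)\le b_i-a_i+i'(a_{i+1}-a_i).$$
Let $a(x)$ interpolate the $a_i$ linearly, with right derivative $a'$, and let $b(x)=b_{\lfloor x\rfloor}$. Both functions are nondecreasing, $0\le a\le1$, and
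$$\gamma\, b(y)\le b(x)+y\,a'(x)\qquad(0\le x\le y). \tag{2}$$
Taking $x=0$ gives $b(y)\le(1+y)/\gamma$.

*Step 2: a change of scale.* Define
$$P(z)=\tfrac12z^2+(1+z)\ln(1+z),\qquad x(z)=e^{P(z)/\varepsilon},\qquad M=e\gamma^{-2}.$$
The derivative $P'(z)=1+z+\ln(1+z)$ is increasing. So for $z\ge0$,
$$\frac{x(z+\varepsilon)}{x(z)}\le e^{P'(z+\varepsilon)}=e^{1+z+\varepsilon}(1+z+\varepsilon)\le Me^z(1+z).$$
In particular $x(\varepsilon)\le M$. Since $\varepsilon x'(z)\ge(1+z)x(z)$, we also have $e^{-z}x(z+\varepsilon)\le M\varepsilon x'(z)$.

Put $\varphi(z)=e^{-z}b(x(z))$. Applying (2) to $x(z)$ and $x(z+\varepsilon)$ gives
$$\varphi(z+\varepsilon)-\varphi(z)\le M\varepsilon\,a'(x(z))\,x'(z).$$
Integrate over $[0,Z]$, where $x(Z)=N$:
$$\int_Z^{Z+\varepsilon}\varphi\ \le\ \int_0^\varepsilon\varphi+M\varepsilon\ \le\ \varepsilon\Bigl(\frac{1+M}{\gamma}+M\Bigr).$$
The left side is at least $\varepsilon\gamma e^{-Z}f(S+o)$. Therefore $f(S+o)\le(1+2e)\gamma^{-4}e^Z$.

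*Step 3: estimating $Z$.* Write $w=w(N)$ and $\ell=\ln(1+Z)$. The equation $x(Z)=N$ reads $w^2=Z^2+2(1+Z)\ell$. Since $0\le\ell\le Z$, it implies $Z\le w\le1+2Z$. Since $\ell^2\le2Z$,
$$(Z+\ell)^2=w^2+\ell^2-2\ell\le(w+1)^2 .$$
Hence $e^Z\le e^{w+1}/(1+Z)\le2e\,G_\gamma(N)$. Finally, $2e(1+2e)<35$. ∎

The matching example lets the value of $o$ grow very slowly with the number of other features held. Raising it by more than the factor $1/\gamma$ that (1) tolerates requires a very large batch. Tiny individual gains across that batch are then enough to satisfy (1).

**Lemma 6 (Matching example).** For every $\gamma\in(0,1)$ and integer $m\ge1$, there is a $\gamma$-weakly submodular function on a set $D+o$ with $|D|=m$, $f(D)\le1$ and $f(o)=2$, such that $F:=f(D+o)$ satisfies
$$F\ \ge\ \tfrac14\gamma^3\,G_\gamma(N)\qquad\text{for all }1\le N\le2F(m+1).$$

*Proof.* Let $w=w(m)$ and $h=\varepsilon+\ln(1+w)$. For $x\ge1$, define
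$$z(x)=\sqrt{h^2+2\varepsilon\ln x}-h,\qquad b(x)=e^{z(x)},\qquad\theta(x)=xz'(x)=\frac{\varepsilon}{z(x)+h}.$$
The function $\theta$ is decreasing and at most $1$. So $b(x)/x$ is nonincreasing, and so is $b'(x)=\theta(x)b(x)/x$. Thus $b$ is increasing and concave.

*The gains of the features in $D$.* Define $x^+$ by $z(x^+)=z(x)+\varepsilon$. Then
$$\gamma b(x^+)=b(x),\qquad x^+=x\,e^{z(x)+h+\varepsilon/2}.$$
Put $\alpha(x)=\gamma b'(x^+)$, which is positive and nonincreasing. The tangent to $b$ at $x^+$ gives, for $y\ge x$,
$$\gamma b(y)\le b(x)+\alpha(x)(y-x^+)\le b(x)+\alpha(x)(y-x). \tag{3}$$
Also $\alpha(x)=\theta(x^+)b(x)/x^+\le e^{-h}z'(x)$. Let $a_i=\sum_{l=1}^i\alpha(l)$. Since $z'(1)\le1$ and $z(m)\le w$,
$$a_m\le\alpha(1)+\int_1^m\alpha\le e^{-h}(1+w)\le1 .$$

*The set function.* For a set $A$ with $|A\cap D|=i$, put
$$f(A)=\begin{cases}a_i,&o\notin A,\\ 1+b(i+1),&o\in A.\end{cases}$$
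This function is monotone, with $f(D)\le1$ and $f(o)=2$.

If $o\notin R$, then (1) follows from concavity in $i$. Suppose instead that $R$ consists of $o$ and $u$ elements of $D$. By (3) and $a_i\le1$,
$$\sum_{j\in R}f(j\mid A)=u\,\alpha(i+1)+b(i+1)+1-a_i\ \ge\ \gamma\bigl(b(i+1+u)+1-a_i\bigr)=\gamma f(R\mid A).$$

*The size of $F$.* We have $F\ge b(m)\ge e^{w-h}=\gamma G_\gamma(m)$. This proves the claim for $N\le m$.

We also have $F\le1+2b(m)\le3e^w$. So if $m\le N\le2F(m+1)$, then $N\le12me^w$ and $w(N)^2\le w^2+2\varepsilon w+5\varepsilon$. It follows that
$$w\le w(N)\le w+\varepsilon+\sqrt{5\varepsilon}\le w+2\varepsilon+\tfrac54 .$$
Therefore $G_\gamma(N)\le4\gamma^{-2}G_\gamma(m)\le4\gamma^{-3}F$. ∎

### 5.3 The Hard Budget: Matching Bounds for the Policy and the Certificate

**Theorem 7 (Central result).**

**(a)** Every $\gamma$-instance with $d$ features and cost spread $\kappa$ satisfies
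$$V_B^{\rm tuned}\le V_B^{\rm hard}\le V_B^{\rm exp}\le71\,\gamma^{-5}\,G_\gamma(\min\{d,\kappa\})\;V_B^{\rm tuned}.$$
If $\gamma=1$, then $V_B^{\rm exp}\le3V_B^{\rm tuned}$.

**(b)** For every $\gamma\in(0,1)$ and $d\ge3$, some $\gamma$-instance with $d$ features and spread $\kappa\ge d$ has
$$V_B^{\rm hard}\ge\tfrac1{16}\gamma^3G_\gamma(\kappa)\;V_B^{\rm tuned}>0.$$

**(c)** For every $\gamma\in(0,1)$ and $d\ge3$, some $\gamma$-instance with $d$ features and spread $\kappa=d$ has $V(\pi^0)=V_B^{\rm hard}>0$, and yet
$$V_B^{\rm exp}\ge\inf_{p\in\mathbb R^d}U(p)\ge\tfrac1{16}\gamma^3G_\gamma(\kappa)\;V_B^{\rm hard}.$$

Parts (a) and (b) also hold with the value of Greedy+Singleton in place of $V_B^{\rm tuned}$.

*Proof.* (a) Let $v=V_B^{\rm tuned}$. The policy $\pi^0$ starts with a best singleton, so $f(j)\le v$ for all $j$. If $v=0$, then $f\equiv0$ by (1).

Otherwise let $\lambda=2v/B$, and let $S$ be the output of $\pi^\lambda$. Every purchase has a positive score, so $\lambda c(S)\le f(S)\le v$. Hence $c(S)\le B/2$.

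Put $K=35\gamma^{-4}G_\gamma(\min\{d,\kappa\})$. We claim that $f(j\mid S)\le K\lambda c_j$ for each $j\notin S$.

- If $c_j\le B/2$, then $j$ is still affordable when the policy stops. So $f(j\mid S)\le\lambda c_j$.
- If $c_j>B/2$, then $c(S)<c_j$, so $|S|\le\min\{d,\kappa\}$. Lemma 5 gives $f(j\mid S)\le Kv\le K\lambda c_j$.

By (1) and monotonicity, $f(A)\le v+K\lambda c(A)/\gamma$ for every $A$. Taking expectations gives
$$V_B^{\rm exp}\le(1+2K/\gamma)\,v,$$
which implies the stated bound. If $\gamma=1$, then $f(j\mid S)\le f(j)\le v$, so the argument works with $K=1$.

For Greedy+Singleton, let $v$ be its value and again put $\lambda=2v/B$. Let $S$ be the first greedy prefix at which no affordable feature has density above $\lambda$. The same argument applies.

(b) Take the function of Lemma 6 with $m=d-2$. Add a feature $o'$ whose gain is always $3$. This preserves (1). Realize the function by Lemma 4, and set
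$$c_j=1\ \ (j\in D),\qquad c_{o'}=m+1,\qquad c_o=2F(m+1),\qquad B=c_o+m .$$
Then $\kappa=c_o\ge d$. The set $D+o$ is feasible, so $V_B^{\rm hard}\ge F$. No policy $\pi^\lambda$ buys $o$:

- If $\lambda\ge1/(m+1)$, then $\lambda c_o\ge2F$, so $o$ never has a positive score.
- If $\lambda<1/(m+1)$, then the initial score of $o'$ exceeds $2$ and every other initial score is at most $2$. So $o'$ is bought first. The remaining budget is $c_o-1$.

Thus $V_B^{\rm tuned}\le f(D+o')\le4$, and Lemma 6 with $N=\kappa$ gives the bound.

For density greedy, $o'$ always has a higher density than $o$, and it stays affordable as long as $o$ is unbought. So $o'$ is bought before $o$ could be, and it blocks $o$. The best singleton has value $3$. Hence Greedy+Singleton also has value at most $4$.

(c) Take the function of Lemma 6 with $m=d-1$. Give the features in $D$ unit costs, and let $c_o=B=d$. The feasible sets are $\{o\}$ and the subsets of $D$. So $V_B^{\rm hard}=2$, and $\pi^0$ attains this value.

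In the definition of $U(p)$, bound the first maximum below by the average over $\emptyset$ and $D+o$. Bound the second by the average over $D$ and $\{o\}$. This gives
$$U(p)\ \ge\ \frac{F-p(D+o)}2+\frac{p(D)+p_o}2\ =\ \frac F2 .$$
Now apply Lemma 6 with $N=d$. ∎

**Remark 8 (Width of the near-submodular regime).** For $\gamma\ge1/2$, the bounds agree up to absolute constants. So both worst-case ratios, $V_B^{\rm hard}/V_B^{\rm tuned}$ and $V_B^{\rm exp}/V_B^{\rm hard}$, stay bounded if and only if $(1-\gamma)\ln d$ stays bounded. In part (c) the policy is optimal, so the loss belongs to the certificate alone.

**Remark 9 (The factor 3 is exact for the policy).** Let $|D|=m$ and $\delta=1/m$. Consider the weighted coverage function
$$f(A)=|A\cap\{o_1,o_2\}|+\max\bigl\{\delta|A\cap D|,\ (1+3\delta)\mathbf 1[o'\in A]\bigr\}.$$
Give $o_1$ and $o_2$ cost $1$, each element of $D$ cost $\delta^2$, and $o'$ cost $1+2\delta$. With $B=2+\delta$, the set $D\cup\{o_1,o_2\}$ is feasible and has value $3$.

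For $\lambda\ge1$, neither $o_i$ has a positive score. For $\lambda<1$, the policy first buys $o'$, which blocks both. Hence $V_B^{\rm tuned}\le1+3\delta$.

**Remark 10 (Binary labels).** The lower bounds for EIG-Cost and for the certificate also hold when $Y$ is a fair bit, if we drop outcome independence.

In Lemma 4, put $\delta=1/(2v_r)$. Draw an independent level $\Lambda\in\{1,\dots,r,\infty\}$ with $\Pr[\Lambda=l]=\delta(v_l-v_{l-1})$. Let $W_l\in\mathbb Z_3$ equal $Y$ if $\Lambda=l$, and $2$ otherwise. Split each $W_l$ into summands as before.

Then $X_A$ reveals $Y$ with probability $\delta f(A)$, and otherwise leaves $Y$ uniform. In units of $\delta\ln2$, we have $I(Y;X_A)=f(A)$ and
$$\mathrm{EIG}(j\mid x_S)\le\frac{f(j\mid S)}{1-\delta f(S)}\le2f(j\mid S).$$
The arguments in (b) and (c) need only the values of fixed sets, the bound $\mathrm{EIG}(o\mid x_S)\le2F$, and the fact that a policy confined to $A$ has value at most $f(A)$. All three still hold.

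The policy's loss comes from the linearity of its penalty. Capping the charged cost restores a constant factor.

**Proposition 11 (A capped penalty).** Keep the hard budget, but use the score $\mathrm{EIG}(j\mid x_S)-\lambda\min\{c_j,\tau\}$. On every $\gamma$-instance, some choice of $\lambda$ and $\tau$ attains at least $\frac{\gamma}{2+\gamma}V_B^{\rm hard}$.

*Proof.* Let $O$ be an optimal set, with value $V>0$ and costliest element $o$. If $c_o=B$, then $O=\{o\}$ and $\lambda=0$ suffices. Otherwise choose $\tau=B-c_o$ and $\lambda\tau=\gamma V/(2+\gamma)$. Let $S$ be the output.

If $c(S)\ge\tau$, then $f(S)\ge\lambda\sum_{j\in S}\min\{c_j,\tau\}\ge\lambda\tau$.

If $c(S)<\tau$, then each element of $O\setminus S$ is still affordable. Since $c(O\setminus\{o\})\le\tau$, the stopping rule and (1) give
$$\gamma\bigl(V-f(S)\bigr)\le\lambda\sum_{j\in O}\min\{c_j,\tau\}\le2\lambda\tau .$$
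In both cases $f(S)\ge\gamma V/(2+\gamma)$. ∎

### 5.4 The Exact Penalized Gap for Heterogeneous Costs

A binding budget can make $\Delta_\lambda$ nearly all of $I(Y;X_{[d]})$, even for additive $f$, because $L(\lambda)$ ignores the budget. We therefore assume $B\ge c([d])$ in this subsection.

**Theorem 12 (Exact penalized gap).** Over all $\lambda\ge0$ and all $\gamma$-instances with positive total information, cost spread at most $\kappa$ and $B\ge c([d])$,
$$\sup\frac{\Delta_\lambda}{I(Y;X_{[d]})}=\Phi(\gamma,\kappa):=\sup_{0<u\le1}\left\{(1-\gamma)u+\kappa u\ln\Bigl(1+\frac{1-u}{\kappa u}\Bigr)\right\}.$$
Moreover, $\Phi(\gamma,1)=e^{-\gamma}$ and $\Phi(\gamma,\kappa)\ge1-\sqrt{2\gamma/\kappa}$.

*Proof.* See Appendix A.2. ∎

**Remark 13.** In this setting Bingham's equal-cost constant $e^{-\gamma}$ is correct and cannot be lowered. The accompanying claim that the gap vanishes as $\gamma\to1$ does not hold, since the worst case at $\gamma=1$ is $1/e$.

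For unequal costs, no constant below $1$ is valid for all spreads. At the spread $20$ used in Bingham's synthetic study, taking $u=1/8$ already gives $\Phi(1,20)>0.75$.

### 5.5 Panels: A Barrier for Every Algorithm

Suppose the features are partitioned into panels of at most $s$ features. Each panel costs $1$ and must be bought whole. The parameter $\gamma$ still refers to individual features. Policies, optima and $\Delta_\lambda$ now refer to panels.

**Theorem 14 (Panel threshold).**

**(a)** On every $\gamma$-instance with an integer budget, $V(\pi^0)\ge(1-e^{-\gamma/s})V_B^{\rm hard}$. If the budget covers all panels, then $\Delta_\lambda\le e^{-\gamma/s}I(Y;X_{[d]})$. If $\gamma=1$, both bounds hold with $1$ in place of $\gamma/s$.

**(b)** Fix $\gamma\in(0,1)$, an integer $s\ge1$, and $\delta>0$. There is $\xi>0$ such that the following holds for infinitely many $d$. No randomized algorithm that accesses $f$ through at most $2^{\xi d}$ evaluations, on arbitrary feature sets, achieves either of these on all $\gamma$-instances:

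- an expected value of at least $(1-e^{-\gamma/s}+\delta)V_B^{\rm hard}$ under a given budget;
- an expected penalized value within $(e^{-\gamma/s}-\delta)I(Y;X_{[d]})$ of $L(\lambda)$, for a given $\lambda$ and with no budget.

*Proof.* See Appendix A.3. ∎

## 6 Discussion

**The role of $\lambda$.** In Theorem 7(b), a large multiplier rejects the expensive feature, and a small one spends the money needed to buy it. No value in between avoids both failures. In Theorem 7(c), additive prices cannot distinguish two lotteries with the same purchase probabilities. One buys either the cheap features or the expensive one. The other buys everything or nothing, and is worth far more.

**Limitations.** The factor $G_\gamma$ grows slowly; for example, $G_{0.7}(30)<2$. Theorem 7 therefore rules out guarantees that depend on $\gamma$ alone, but it does not predict a large loss on a 30-panel clinical task. The examples use large feature alphabets, and the powers of $\gamma$ in the constants are not optimized. Theorem 14 does not affect a submodularity ratio established directly for panels.

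**Future directions.** It remains open whether the rate $G_\gamma(d)$ is attained by scalar jointly Gaussian features, or by features over a bounded alphabet.

## 7 Conclusion

Under a hard budget with unequal costs, the constant-factor guarantees of EIG-Cost and of its certificate at $\gamma=1$ do not extend to any fixed $\gamma<1$. The worst-case factor is $\Theta(e^w/(1+w))$, with $w=\sqrt{2\ln(1/\gamma)\ln d}$. Without a binding budget, the worst-case penalized gap is exactly $\Phi(\gamma,\kappa)$ times the total information. For panels of size $s$ and any $\gamma<1$, the exponent $\gamma$ must be replaced by $\gamma/s$ for every algorithm that uses subexponentially many evaluations.

## Appendix A. Proofs

### A.1 Closure Properties

**Lemma 15.** Let $f,f_1,f_2$ be $\gamma$-weakly submodular.

1. If $f_1$ and $f_2$ have disjoint ground sets and values in $[0,1]$, then $1-(1-f_1)(1-f_2)$ is $\gamma$-weakly submodular.
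2. For $\tau\ge0$, the function $\min\{f,\tau\}$ is $\gamma$-weakly submodular.
3. If $\phi(0)=0$ and all difference quotients of $\phi$ lie in $[\beta,1]$, with $\beta>0$, then $\phi\circ f$ is $\beta\gamma$-weakly submodular.

*Proof.* Fix disjoint sets $A$ and $R$.

For part 1, let $q_i=1-f_i(A)$ and $g_i=f_i(R\mid A)$, restricting each set to the ground set of $f_i$. The joint gain is $q_2g_1+q_1g_2-g_1g_2$. The single gains sum to at least $\gamma(q_2g_1+q_1g_2)$.

For part 2, let $q=\max\{\tau-f(A),0\}$. Then
$$\sum_{j\in R}\min\{f(j\mid A),q\}\ge\min\{\gamma f(R\mid A),q\}\ge\gamma\min\{f(R\mid A),q\}.$$

For part 3, each single gain is multiplied by at least $\beta$, and the joint gain by at most $1$. ∎

### A.2 Proof of Theorem 12

For $0<u\le1$ and $r\ge u$, define the increasing function
$$\psi_u(r)=\frac{r-u}{r-u+\kappa u}.$$
Direct integration shows that the expression in the definition of $\Phi$ equals
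$$1-\gamma u-\int_u^1\psi_u(r)\,dr. \tag{4}$$

**Upper bound.** The policy's penalized value is the sum of its scores, all of which are positive. So $\Delta_\lambda=0$ if $L(\lambda)=0$. If $\lambda=0$, the policy stops only when all gains vanish, and (1) again gives $\Delta_\lambda=0$.

Otherwise let $O$ attain $L(\lambda)$. Scale $f$ and $\lambda$ so that $f(O)=1$, and put $u=\lambda c(O)/\gamma$. Then $L(\lambda)=1-\gamma u$. If $u\ge1$, then $\Delta_\lambda\le1-\gamma$, which is the value of (4) at $u=1$.

Suppose $u<1$, and consider a greedy set $S$ with $r:=1-f(S)>u$. By (1), some $o\in O\setminus S$ satisfies
$$f(o\mid S)\ge\frac{\gamma r\,c_o}{c(O)}=\frac{\lambda c_o\,r}{u}.$$
So the policy continues. Its next feature $j$ has a score $\sigma$ with
$$\sigma\ge\lambda c_o\frac{r-u}{u}\ge\lambda c_j\frac{r-u}{\kappa u}.$$
The gain of $j$ is $g=\sigma+\lambda c_j$. Hence
$$\sigma\ge g\,\psi_u(r)\ge\int_{\max\{u,\,r-g\}}^r\psi_u .$$
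Summing over these steps, the penalized value is at least $\int_u^1\psi_u$. Thus $\Delta_\lambda$ is at most (4). Since $f(O)\le I(Y;X_{[d]})$, the upper bound follows.

**Lower bound.** Fix $u\in(0,1)$, take a large integer $k$, and put $\lambda=\gamma u/k$.

Let $O$ consist of $k$ features of cost $1$. Define $f_1(\emptyset)=0$ and $f_1(A)=(|A|-1+\gamma)/k$ for nonempty $A\subseteq O$. All gains lie in $[\gamma/k,1/k]$, so $f_1$ is $\gamma$-weakly submodular.

Next define
$$r_0=1,\qquad r_{i+1}=r_i-\frac\gamma k\Bigl(r_i+(\kappa-1)u+\frac1k\Bigr).$$
Let $n$ be the first index with $r_n\le u$. For large $k$, we have $r_n>0$. Let $E$ consist of $n$ further features of cost $\kappa$. The decrements $r_i-r_{i+1}$ decrease, so $A\mapsto1-r_{|A|}$ is submodular on $E$. By Lemmas 15 and 4,
$$f(A)=1-r_{|A\cap E|}\bigl(1-f_1(A\cap O)\bigr)$$
defines a $\gamma$-instance with total information at most $1$.

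Suppose the policy holds $i$ features of $E$ and none of $O$. Each feature of $O$ then has score $\gamma(r_i-u)/k$. Each remaining feature of $E$ has that score plus $\gamma/k^2$. So the policy buys all of $E$ and stops. Its penalized value is the Riemann sum
$$\sum_{i<n}(r_i-r_{i+1})\,\psi_u(r_i+1/k)\ \longrightarrow\ \int_u^1\psi_u\qquad(k\to\infty).$$
Meanwhile $L(\lambda)\ge f(O)-\lambda k\to1-\gamma u$. So the gap reaches (4) in the limit. The case $u=1$ follows by continuity.

**The two evaluations.** For $\kappa=1$, the expression is $(1-\gamma)u-u\ln u$. Its maximum is $e^{-\gamma}$, attained at $u=e^{-\gamma}$.

In general, $\int_u^1\psi_u\le1/(2\kappa u)$. If $2\gamma\kappa\ge1$, then $u=(2\gamma\kappa)^{-1/2}$ gives $\Phi\ge1-\sqrt{2\gamma/\kappa}$. Otherwise $u=1$ gives $\Phi\ge1-\gamma\ge1-\sqrt{2\gamma/\kappa}$. ∎

### A.3 Proof of Theorem 14

**Part (a).** A feature's gain is at most the gain of its panel. By (1), the induced function on panels is therefore $(\gamma/s)$-weakly submodular. It is submodular if $f$ is. Outcome independence passes to panels by the chain rule. Now apply the Das–Kempe bound stated in Section 2, and Theorem 12 with $\kappa=1$.

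**Part (b).** Choose $\beta\in(\gamma,1)$. Then choose $\eta>0$ so small that $\rho=e^{-1/\eta}$ satisfies
$$\beta e^{-\rho}\ge\gamma(1+\eta s). \tag{5}$$
Put $Q=1+(s/\beta)\ln(1/\rho)$. For large $k$, use $m=\lceil2eQk/\rho\rceil$ panels of $s$ features each, so that $d=sm=\Theta(k)$. Let $O$ be a hidden set of $k$ panels.

*Step 1: the hidden panels.* For a feature set $A$, let $t$ be the number of hidden panels that it meets. Let $n$ be the number of its features in those panels. Define
$$\mu(t)=\begin{cases}0,&t\le\rho k,\\ \min\{1,\ \eta\ln(t/(\rho k))\},&t>\rho k,\end{cases}\qquad h(A)=t+\mu(t)(n-t).$$
Then $0\le h\le sk$. Since $\mu(k)=1$, the union of the hidden panels has $h=sk$.

Adding a feature from a hidden panel that $A$ already meets gains $\mu(t)$. Adding one from a new hidden panel gains at least $1$.

Suppose $R$ has $u$ features of the first kind and $v$ of the second, and raises $t$ to $t'\le t+v$. Since $\mu\le1$,
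$$h(R\mid A)\le v+\mu(t)u+\bigl(\mu(t')-\mu(t)\bigr)(n-t+u).$$
Here $n-t+u\le st$ and $t\,(\mu(t')-\mu(t))\le\eta(t'-t)$. So the last term is at most $\eta sv$. The single gains sum to at least $v+\mu(t)u$. Hence $h$ is $1/(1+\eta s)$-weakly submodular.

*Step 2: the full function.* Let $\phi(x)=1-e^{-\beta x}$ on $[0,\rho]$, and continue it with slope $1$ on $[\rho,1]$. Its slopes lie in $[\beta e^{-\rho},1]$, and $1-\rho\le\phi(1)\le1$.

Let $T$ be the total number of panels that $A$ meets. Define
$$f_O(A)=\min\Bigl\{1-\rho,\ \ 1-e^{-\beta(T-t)/(sk)}\Bigl(1-\phi\bigl(\tfrac{h(A)}{sk}\bigr)\Bigr)\Bigr\}.$$
On the features of the other panels, $1-e^{-\beta(T-t)/(sk)}$ is an increasing concave function of a coverage function, so it is submodular. By Lemma 15 and (5), $f_O$ is $\gamma$-weakly submodular. Lemma 4 turns it into a $\gamma$-instance. Its total information is $1-\rho$, and the $k$ hidden panels attain that value.

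*Step 3: indistinguishability.* The function
$$f_*(A)=\min\{1-\rho,\ 1-e^{-\beta T/(sk)}\}$$
does not depend on $O$. It agrees with $f_O(A)$ when $t\le\rho k$. It also agrees when $T\ge Qk$, because both values then equal $1-\rho$.

Fix $A$ with $T<Qk$, choose $O$ uniformly at random, and put $l=\lceil\rho k\rceil$. Then
$$\Pr[t\ge l]\le\binom kl\Bigl(\frac Tm\Bigr)^l\le\Bigl(\frac{eQk}{\rho m}\Bigr)^l\le2^{-\rho k}.$$

Consider an algorithm that makes at most $2^{\rho k/2}$ evaluations. Fix its random bits and run it on $f_*$, counting its output as one more query. By a union bound, with probability $1-o(1)$ over $O$, all the answers agree with those of $f_O$. On that event the run on $f_O$ is identical, and its output has the same value under both functions.

*Step 4: the two objectives.* With budget $k$, the output has value at most $1-e^{-\beta/s}$ on that event, while $V_B^{\rm hard}=1-\rho$.

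For the penalized objective, put $q=e^{-\beta/s}$ and $\lambda=\beta q/(sk)$. On that event, the output's penalized value is at most
$$\max_{x\ge0}\,(1-e^{-x}-qx)=1-q-q\beta/s .$$
The hidden panels give $L(\lambda)\ge1-\rho-q\beta/s$. So the gap is at least $q-\rho$ on that event, and it is always nonnegative.

For each objective, averaging over the random bits gives a fixed $O$ on which the corresponding bound holds in expectation, up to $o(1)$. Choose $\beta$ close enough to $\gamma$, and $\eta$ small enough, that the total error is below $\delta$. Since $d=\Theta(k)$, we have $2^{\rho k/2}\ge2^{\xi d}$ for some constant $\xi>0$. ∎
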